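\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\smallskip\noindent}

\title{\textbf{A short proof of universality in block dependent linear models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the numbers of features and samples grow proportionally, the Lasso and ridge
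estimators behave under block dependent sub-Gaussian designs as they do under Gaussian
designs. Lahiry and Sur proved this by combining a leave-$d$-out bound on the coordinates
of the estimator, Stein's method, an interpolation lemma, and the convex Gaussian min-max
theorem. We give a short proof that uses none of these. For the squared loss, the minimum
of the empirical risk over \emph{any} bounded set turns out to be universal: blocks on
which the parameter is small can be exchanged for Gaussian ones, and the few remaining
blocks can be rotated into Gaussian ones. No a priori estimate on the non-Gaussian
estimator is then needed. The proof allows blocks of size $o(n)$, in place of
$o((n/\log n)^{1/5})$, and a general covariance matrix, an extension that Lahiry and Sur
conjectured.
\end{abstract}

\section{Introduction}

Much is now known about regularized regression in the proportional regime, where the
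dimension $p$ and the sample size $n$ diverge and $p/n$ has a positive limit. The exact
formulas of this theory are usually derived for Gaussian covariates, and universality
theorems carry them over to other designs \cite{KM11,OT18,MS22,HS23}. Lahiry and Sur
\cite{LS24} proved such a theorem for covariates that form independent blocks, with
nonlinear dependence allowed inside each block. Designs of this kind arise when a
nonparametric regression model is expanded in a basis.

To describe the problem, let $Y=\cX\beta_0+\xi$ with $\cX\in\R^{n\times p}$. In terms of
the error $\varphi=\beta-\beta_0$, the penalized empirical risk and its optimizer are
\begin{equation}\label{risk}
R(\varphi,\cX)=\frac1{2n}\|\cX\varphi-\xi\|^2+\lambda f(\beta_0+\varphi),
\qquad \hat\varphi_{\cX}\in\argmin_{\varphi\in\R^p}R(\varphi,\cX),
\end{equation}
where $f$ is the Lasso or the ridge penalty. The main theorem of \cite{LS24} says the
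following.

\medskip
\emph{If $\cX$ is a block dependent sub-Gaussian design and $\cG$ is a Gaussian design
with the same covariance, then $\varrho(\hat\varphi_{\cX})-\varrho(\hat\varphi_{\cG})\to0$
in probability for every Lipschitz function $\varrho$.}
\medskip

The existing proof has three parts. A leave-$d$-out analysis shows that all coordinates of
$\hat\varphi_{\cX}$ are small. Stein's method and an interpolation lemma of \cite{MS22}
show that the minimum of $R$ over such vectors is universal. Finally, the convex Gaussian
min-max theorem (CGMT) and a study of its fixed point equations locate the optimizer.

We remove the first part altogether. A bounded vector is large on only a bounded number of
blocks. The corresponding columns of the whitened design are nearly orthogonal and have
nearly equal lengths, so up to a small error they are a rotation of Gaussian columns. The
squared loss is unchanged by rotations. Consequently the minimum over every bounded set is
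universal, whether or not its points have small coordinates. The other two parts also
become elementary. We replace the second by a characteristic function estimate for a
single row, and the third by the optimality conditions of the Gaussian problem and the
choice of a median. The only random matrix input is the textbook bound on extreme singular
values.

\subsection{Outline of the results}
Section \ref{sec_ex} defines block dependence, Section \ref{sec_prelim} lists the
assumptions, and Section \ref{sec_main} states the results. Section \ref{sec_lit}
discusses earlier work. Section \ref{sec_proofs} proves the main theorem using three short
lemmas whose proofs are in Appendix \ref{app_lem}, and Section \ref{sec_disc} comments on
the scope of the method. Appendix \ref{app_fp} is a supplement that recovers the explicit
risk formula. The main theorem does not depend on it.

\subsection{Notations}
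We write $\|\cdot\|$ for the Euclidean and operator norms, and $\BB_r$ for the closed
centered ball of radius $r$ in $\R^p$. The coordinates of $v$ and the columns of $A$
indexed by $J$ form $v_J$ and $A_J$. A random vector $a$ is isotropic if $E[aa^T]=I$, and
$K$-sub-Gaussian if $E\exp((a^Tv)^2/K^2)\le2$ for all unit vectors $v$. Positive constants
$c,C$ may change from line to line and do not depend on $n$. An event holds with high
probability if its probability tends to one. Optimizers are chosen measurably, and
otherwise arbitrarily.

\section{Examples of block dependent designs}\label{sec_ex}

\begin{definition}\label{def_block}
A random matrix with independent rows is block dependent with parameter $d$ if its column
indices can be partitioned into sets $B$ of size at most $d$, called blocks, such that for
each row $a$ the subvectors $a_B$ are mutually independent.
\end{definition}

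The motivating examples in \cite{LS24} are of this form. In an additive model with
independent covariates $U^1,U^2,\dots$, the $j$th block is
$(\phi_1(U^j),\dots,\phi_d(U^j))$ for centered orthonormal functions $\phi_k$. In
functional regression, it consists of the first $d$ Karhunen--Lo\`eve coefficients of the
$j$th of several independent processes. In genetics, it is a group of markers in linkage
disequilibrium.

\begin{remark}
Definition 2.1 of \cite{LS24} is phrased for pairs of coordinates, but the proofs there use
mutual independence, and pairwise independence would not suffice. For example, let the rows
be $(w,\varepsilon w)$, where $\varepsilon$ and the $p/2$ entries of $w$ are independent
signs. With no noise and $\beta_0=p^{-1/2}(1,\dots,1)$, the two halves of the ridge error
coincide by symmetry. For a Gaussian design they differ by a vector of norm of order one.
Indeed, the component of the error orthogonal to $\beta_0$ then has uniform direction, and
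its squared norm tends to the variance of $\lambda/(x+\lambda)$ under the
Marchenko--Pastur law.
\end{remark}

\section{Preliminaries}\label{sec_prelim}

\subsection{Assumptions}
Throughout, $p/n\to\kappa\in(0,\infty)$.

\begin{assumption}\label{a1}
The design is $\cX=X\Lambda^{1/2}$, where $X$ is block dependent with parameter $d=o(n)$
and has centered, isotropic, $K$-sub-Gaussian rows for a constant $K$. The matrix
$\Lambda$ is deterministic and symmetric, with eigenvalues in $[c,C]$.
\end{assumption}

\begin{assumption}\label{a2}
The signal satisfies $\|\beta_0\|\le C$. The noise is independent of the design, and its
entries are independent, centered and $K$-sub-Gaussian, with a fixed variance
$\sigma^2\ge0$.
\end{assumption}

These assumptions are weaker than those of \cite{LS24}. There $\Lambda$ is diagonal,
$d=o((n/\log n)^{1/5})$, the rows are identically distributed, and the entries of
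$\sqrt n\,\beta_0$ are bounded and have a limiting empirical distribution.

Let $\cG=G\Lambda^{1/2}$, where $G$ has i.i.d.\ standard normal entries and is independent
of $\xi$. This design satisfies Assumption \ref{a1}. We compare both $\cX$ and $\cG$ with
a \emph{reference model}, which has design $\cG$ and independent $N(0,\sigma^2I_n)$ noise.
We denote its empirical risk by $R_0$ and its optimizer by $\hat\varphi_0$, and we put
\[
m(S)=E\inf_{\varphi\in S}R_0(\varphi).
\]

\subsection{Choice of penalty function}
We use the scalings of \cite{LS24}, namely $f(\beta)=\|\beta\|^2/2$ for ridge and
$f(\beta)=\|\beta\|_1/\sqrt n$ for the Lasso.

\begin{assumption}\label{a3}
For ridge, $\lambda\ge c>0$. For the Lasso, $\lambda\ge\lambda_0$, where $\lambda_0$ is a
sufficiently large constant depending only on $\kappa$ and the constants in Assumptions
\ref{a1} and \ref{a2}.
\end{assumption}

The condition for the Lasso is Assumption 3 of \cite{LS24}; see Section 7.1 there for the
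requirement that $\lambda_0$ be large. Theorem \ref{thm_fp} shows that it can be dropped
when $\sigma>0$.

\subsection{Fixed point equations for the estimation risk}
The following objects are needed only for the supplementary Theorem \ref{thm_fp}. Let
$g\sim N(0,I_p/n)$. For $b,\gamma>0$ define
\[
\varphi_*=\argmin_{\varphi}\Big\{\frac b{2\gamma}\|\Lambda^{1/2}\varphi-\gamma g\|^2
+\lambda f(\beta_0+\varphi)\Big\},
\]
and consider the equations
\begin{equation}\label{fp}
\gamma^2=\sigma^2+E\|\Lambda^{1/2}\varphi_*\|^2,\qquad
b=\gamma-E[g^T\Lambda^{1/2}\varphi_*].
\end{equation}
For diagonal $\Lambda$ the minimization separates over coordinates. Gaussian integration
by parts then turns \eqref{fp} into the system (3.3) of \cite{LS24}, which is written
there for $\sigma=1$.

\section{Main result}\label{sec_main}

We begin with the optimum.

\begin{theorem}\label{thm_optimum}
Under Assumptions \ref{a1} and \ref{a2}, for each fixed $r>0$ there is a sequence
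$e_n\to0$ such that
\[
E\Big|\inf_{\varphi\in S}R(\varphi,\cX)-m(S)\Big|\le e_n
\]
for every nonempty $S\subset\BB_r$, every $\lambda\ge0$ and every function
$f:\R^p\to[0,\infty)$.
\end{theorem}

Applying this to both $\cX$ and $\cG$ gives
$|E\psi(\inf_SR(\cdot,\cX))-E\psi(\inf_SR(\cdot,\cG))|\to0$ for Lipschitz $\psi$,
uniformly in $S$. This is Theorem 4.1 of \cite{LS24} without its constraint on
$\|\varphi\|_\infty$. The next statement contains the main theorem of that paper, its
Theorem 4.2.

\begin{theorem}\label{thm_optimizer}
Let Assumptions \ref{a1}--\ref{a3} hold, for ridge or the Lasso. For
$\varrho:\R^p\to\R$, let $t(\varrho)$ be a median of $\varrho(\hat\varphi_0)$. Then for
every $\epsilon>0$, uniformly over $1$-Lipschitz functions $\varrho$,
\[
P\big(|\varrho(\hat\varphi_{\cX})-t(\varrho)|\ge\epsilon\big)\to0
\qquad\text{and}\qquad
P\big(|\varrho(\hat\varphi_{\cX})-\varrho(\hat\varphi_{\cG})|\ge\epsilon\big)\to0.
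\]
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions, $\min R(\cdot,\cX)-\min R(\cdot,\cG)$ and
$\|\hat\varphi_{\cX}\|^2-\|\hat\varphi_{\cG}\|^2$ tend to zero in probability.
\end{corollary}

These results do not require knowing the common limit. Computing it is a purely Gaussian
problem, for which we do use the CGMT.

\begin{theorem}\label{thm_fp}
Let Assumptions \ref{a1} and \ref{a2} hold with $\sigma>0$, and fix any $\lambda>0$. For
ridge and for the Lasso, \eqref{fp} has a unique solution $(b,\gamma)\in(0,\infty)^2$. The
conclusions of Theorem \ref{thm_optimizer} and Corollary \ref{cor} hold with
$t(\varrho)=E\varrho(\varphi_*)$, and
$\|\hat\varphi_{\cX}\|^2-E\|\varphi_*\|^2\to0$ in probability.
\end{theorem}

\section{Related Literature}\label{sec_lit}

The proof in \cite{LS24} follows the scheme that Han and Shen \cite{HS23} developed for
independent entries. Tsuda and Imaizumi \cite{TI24} gave another proof of the universality
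of the optimum under block dependence, by a blockwise Lindeberg argument. It covers more
general losses and $d=o(n^{1/4})$ up to logarithms. It still needs a sup-norm constraint,
and their general theorem on optimizers takes both a sup-norm bound on the estimator and a
gap in the Gaussian problem as hypotheses. Other work on dependent designs treats logistic
regression \cite{MHA25}, the Lasso in the sparse regime \cite{MP26}, and losses of bounded
slope under a Poincar\'e inequality \cite{ZLTL26}.

The closest precedent for our method is the work of Oymak and Tropp \cite{OT18} on
restricted minimum singular values of matrices with independent entries. We take from them
the idea of dissecting the index set according to its large coordinates and exchanging only
the other columns. They analyze the resulting hybrid matrix with the Gaussian min-max
theorem, obtaining matching bounds for convex sets, and they anticipate an extension to
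convex penalties \cite[Section 1.8]{OT18}. We dispose of the hybrid matrix by a rotation,
which takes a few lines and needs no convexity.

Several other ingredients are borrowed. Lindeberg's method was applied to a smoothed
minimum in \cite{KM11,OT18}. Montanari and Saeed \cite{MS22} used polynomial approximation
to reduce universality to a central limit theorem for projections. They apply it to the
derivative along an interpolation path, whereas we apply it directly to the contribution of
one row. Transferring a gap between two constrained minima is the device of
\cite{HS23,LS24}. Controlling the Lasso through its nearly active coordinates goes back to
\cite{BM12,MM21}. Appendix \ref{app_fp} follows the Gaussian theory of \cite{MM21,CMW23},
and its Hilbert space treatment of the fixed point comes from \cite{MRSY19,CMW23}.

\section{Proofs}\label{sec_proofs}

We first prove Theorem \ref{thm_optimum}, which is the only place where the law of $X$
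enters. We then deduce Theorem \ref{thm_optimizer} from a property of the reference model.

\subsection{Universality of the optimum}

We regard the noise as one more block. Let $A=[X,\xi/\sigma]$, taking an independent
standard Gaussian column in place of $\xi/\sigma$ if $\sigma=0$. This $n\times(p+1)$
matrix is block dependent with parameter $d$, and its rows are centered, isotropic and
$C$-sub-Gaussian. Let $\Gamma$ be an independent standard Gaussian matrix of the same
size. For a nonempty subset $T$ of the unit ball of $\R^{p+1}$ and a function
$h:T\to[0,\infty)$, put
\[
H_T(A)=\inf_{\theta\in T}\Big\{\frac12\|A\theta\|^2+h(\theta)\Big\}.
\]
Substitute $\theta=(\Lambda^{1/2}\varphi,-\sigma)/\rho$ and
$h(\theta)=n\lambda f(\beta_0+\varphi)/\rho^2$, where the constant $\rho$ is large enough
that $\|\theta\|\le1$ for $\varphi\in\BB_r$. Then $\inf_SR(\cdot,\cX)=\rho^2H_T(A)/n$ and
$m(S)=\rho^2EH_T(\Gamma)/n$, where $T$ is the image of $S$. Theorem \ref{thm_optimum}
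therefore reduces to
\begin{equation}\label{goal}
\sup_{T,h}E\big|H_T(A)-EH_T(\Gamma)\big|=o(n).
\end{equation}

We use the following standard bound \cite[Theorem 5.39]{Ver12}. If an $n\times k$ matrix
$W$ has independent isotropic $K$-sub-Gaussian rows, then
$\Delta(W):=\sup_{\|v\|=1}\big|\|Wv\|-\sqrt n\big|$ satisfies
\begin{equation}\label{sv}
P\big(\Delta(W)>C\sqrt k+t\big)\le2e^{-ct^2}\qquad(t\ge0),
\end{equation}
with $c,C$ depending only on $K$. In particular $E\Delta(W)^2\le Ck$ and
$E\|A\|^2\le Cn$. We also need two lemmas, which are proved in Appendix \ref{app_lem}.

\begin{lemma}\label{lem_conc}
If $T$ is finite, then $E\exp\{t(H_T(A)-EH_T(A))\}\le e^{Cnt^2}$ for $|t|\le c$, with
constants that do not depend on $T$ or $h$.
\end{lemma}

\begin{lemma}\label{lem_row}
Let $a$ be a row of $A$, let $J$ be a union of blocks, and obtain $a'$ from $a$ by
replacing the coordinates outside $J$ with independent standard normals. Let $\pi$ be a
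probability measure on a finite subset of the unit ball whose points satisfy
$\|\theta_B\|\le\tau$ for every block $B$ outside $J$. For $\alpha>0$ put
$Z(x)=\sum_\theta\pi(\theta)e^{-\alpha(x^T\theta)^2/2}$. Then
\[
|E\log Z(a)-E\log Z(a')|\le C+C_\alpha\tau,
\]
where $C$ depends only on the sub-Gaussian constant, and $C_\alpha$ only on that constant
and $\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_optimum}]
Fix $\delta,\tau\in(0,1)$ and $\alpha>0$. All bounds below are uniform in $T$ and $h$.

\step{Step 1: Discretization and dissection}
Replace $T$ by a $\delta$-net of $T$ with at most $(3/\delta)^{p+1}$ points, and replace
$h$ by $v\mapsto\inf\{h(\theta):\theta\in T,\ \|\theta-v\|\le\delta\}$. This changes
$H_T(A)$ by at most $\delta\|A\|^2$, and likewise for $\Gamma$. At a cost of $C\delta n$
in \eqref{goal}, we may thus assume that $\log|T|\le Cn\log(3/\delta)$.

Call a block $B$ \emph{heavy} for $\theta$ if $\|\theta_B\|>\tau$, and \emph{light}
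otherwise. Let $T_J$ be the set of $\theta\in T$ whose heavy blocks have union $J$. Each
$\theta$ has at most $\tau^{-2}$ heavy blocks. Hence the number of nonempty classes $T_J$
is $N\le(p+2)^{1/\tau^2}$, and each of them has $|J|\le d/\tau^2=o(n)$. Jensen's
inequality and Lemma \ref{lem_conc} with $t=\pm n^{-1/2}$ give
\[
E\max_J|H_{T_J}(A)-EH_{T_J}(A)|\le\sqrt n\,\log(2Ne^C)=o(n).
\]
Since $H_T=\min_JH_{T_J}$, we obtain $E|H_T(A)-\min_JEH_{T_J}(A)|=o(n)$, and the same
holds for $\Gamma$. It remains to compare $EH_{T_J}(A)$ with $EH_{T_J}(\Gamma)$ for a
single $J$. We pass through the hybrid matrix $A'=[A_J,\Gamma_{J^c}]$.

\step{Step 2: Exchanging the light blocks}
The smoothed minimum
\[
F(A)=-\frac1\alpha\log\sum_{\theta\in T_J}
\exp\Big\{-\frac\alpha2\|A\theta\|^2-\alpha h(\theta)\Big\}
\]
satisfies $0\le H_{T_J}-F\le\alpha^{-1}\log|T|$. Change $A$ into $A'$ one row at a time.
As a function of the row $x$ being changed, $F$ equals $-\alpha^{-1}\log Z(x)$ plus a term
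free of $x$. Here $Z$ is as in Lemma \ref{lem_row}, with $\pi(\theta)$ proportional to the
summand above when that row is deleted. The measure $\pi$ depends only on the other rows,
so the lemma applies conditionally on them. Summing over the $n$ rows gives
\begin{equation}\label{light}
|EH_{T_J}(A)-EH_{T_J}(A')|\le\frac n\alpha\big(C\log(3/\delta)+C_\alpha\tau\big).
\end{equation}

\step{Step 3: Rotating the heavy blocks}
If $J$ is empty, then $A'=\Gamma$. Otherwise $1\le|J|\le n$ for large $n$. For a
deterministic $n\times|J|$ matrix $W$, let $\Phi(W)=EH_{T_J}([W,\Gamma_{J^c}])$. Left
multiplication by an orthogonal matrix $O$ preserves both $H_{T_J}$ and the law of
$\Gamma_{J^c}$, so $\Phi(OW)=\Phi(W)$. Hence $\Phi$ takes a single value $\Phi_0$ on the
matrices $W_0$ with $W_0^TW_0=nI$.

Replacing the singular values of any $W$ by $\sqrt n$ produces such a $W_0$, with
$\|W-W_0\|=\Delta(W)$. Since
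$|H_{T_J}(M)-H_{T_J}(M')|\le\frac12\|M-M'\|(\|M\|+\|M'\|)$ for all matrices $M,M'$,
\[
|\Phi(W)-\Phi_0|\le\Delta(W)\big(C\sqrt n+\Delta(W)\big).
\]
Take $W=A_J$ and $W=\Gamma_J$, both of which are independent of $\Gamma_{J^c}$. By
\eqref{sv},
\begin{equation}\label{heavy}
|EH_{T_J}(A')-EH_{T_J}(\Gamma)|=|E\Phi(A_J)-E\Phi(\Gamma_J)|\le C\sqrt{n|J|}=o(n).
\end{equation}

By Step 1, \eqref{light} and \eqref{heavy}, the left side of \eqref{goal} divided by $n$
has upper limit at most $C\delta+(C\log(3/\delta)+C_\alpha\tau)/\alpha$. Let $\tau\to0$,
then $\alpha\to\infty$, and then $\delta\to0$.
\end{proof}

\subsection{Universality of the optimizer}

We need to know only that the Gaussian risk grows away from its own optimizer. The proof
of this fact is in Appendix \ref{app_lem}.

\begin{lemma}\label{lem_growth}
Under Assumptions \ref{a1}--\ref{a3} there are constants $r,c>0$ such that, with high
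probability,
\[
\|\hat\varphi_0\|\le r-1\qquad\text{and}\qquad
R_0(\hat\varphi_0+v)-R_0(\hat\varphi_0)\ge c\min(\|v\|^2,1)\quad\text{for all }v\in\R^p.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_optimizer}]
Let $0<\epsilon\le1$, take $r$ from Lemma \ref{lem_growth}, and define the deterministic
set
\[
S=\{\varphi\in\BB_r:\ \varrho(\varphi)\ge t(\varrho)+\epsilon\ \text{ or }\ \|\varphi\|=r\}.
\]
With probability at least $1/2-o(1)$, the event of Lemma \ref{lem_growth} holds and
$\varrho(\hat\varphi_0)\le t(\varrho)$. In that case $\hat\varphi_0$ is at distance at
least $\epsilon$ from $S$, so $\inf_SR_0-\inf_{\BB_r}R_0\ge c\epsilon^2$. This difference
is always nonnegative. Taking expectations, we find that for large $n$
\begin{equation}\label{gap}
m(S)-m(\BB_r)\ge\eta,
\end{equation}
with $\eta=c\epsilon^2/3$. By Theorem \ref{thm_optimum} and Markov's inequality,
\[
\inf_SR(\cdot,\cX)>\min_{\BB_r}R(\cdot,\cX)
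\]
with probability at least $1-2e_n/\eta$.

On this event $\hat\varphi_{\cX}\in\BB_r$. Otherwise the segment joining
$\hat\varphi_{\cX}$ to a minimizer over $\BB_r$ would meet the sphere $\|\varphi\|=r$, and
by convexity the risk at that point of $S$ would be at most $\min_{\BB_r}R(\cdot,\cX)$.
The displayed inequality also excludes $\hat\varphi_{\cX}\in S$. Therefore
$\varrho(\hat\varphi_{\cX})<t(\varrho)+\epsilon$. The same argument for $-\varrho$, with
median $-t(\varrho)$, proves the first assertion. The second follows by applying the first
to both $\cX$ and $\cG$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have just seen that $\hat\varphi_{\cX}$ and $\hat\varphi_{\cG}$ lie in $\BB_r$ with
high probability. Apply Theorem \ref{thm_optimum} with $S=\BB_r$, and Theorem
\ref{thm_optimizer} with $\varrho=\|\cdot\|$.
\end{proof}

\section{Discussion}\label{sec_disc}

The matrix $\Lambda$ enters Theorem \ref{thm_optimum} only through a change of variables,
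because the set and the penalty are arbitrary. This is why the extension to general
covariance conjectured in \cite[Section 8]{LS24} costs nothing.

The condition $d=o(n)$ in Theorem \ref{thm_optimum} cannot be relaxed. Take $\Lambda=I$,
no noise and no penalty. Let one block have size $\lfloor sn\rfloor$ with
$0<s<\min(\kappa,1/2)$, and in each row let this block be a standard Gaussian vector times
an independent uniform element of $\{0,\sqrt2\}$. Let $S$ be the unit sphere of the block.
By the limit of the least singular value of a Gaussian matrix \cite{Sil85}, the minimum
over $S$ tends to $(1-\sqrt{2s})^2/2$, while $m(S)\to(1-\sqrt s)^2/2$.

The method has limits. We have not obtained a rate of convergence. The rotation in Step 3
relies on the squared loss, and for general losses some restriction on large coordinates is
necessary \cite[Example 2]{MS22}. We also do not treat local dependence without a block
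structure, which is the second question raised in \cite{LS24}.

\appendix
\section{Proof of the Lemmas}\label{app_lem}

\subsection{Concentration of the optimum}

\begin{proof}[Proof of Lemma \ref{lem_conc}]
Write $H=H_T(A)$. Let $H^{(i)}$ and $\theta^{(i)}$ be the minimum and a minimizer when the
row $a_i$ is deleted. They depend only on the other rows, and
\[
0\le H-H^{(i)}\le\tfrac12(a_i^T\theta^{(i)})^2.
\]
Let $E_i$ denote expectation given the first $i$ rows, and put $V_i=E_i(H-H^{(i)})\ge0$.
Since $E_iH^{(i)}=E_{i-1}H^{(i)}$, we have $H-EH=\sum_i(V_i-E_{i-1}V_i)$. Jensen's
inequality and sub-Gaussianity give $E_{i-1}e^{cV_i}\le2$. Expanding the exponential then
gives $E_{i-1}e^{t(V_i-E_{i-1}V_i)}\le e^{Ct^2}$ for $|t|$ below a constant. Apply this
bound successively for $i=n,\dots,1$.
\end{proof}

\subsection{Exchange of one row}

\begin{proof}[Proof of Lemma \ref{lem_row}]
The characteristic functions of $a$ and $a'$ factor over the blocks, and the factors inside
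$J$ agree. For any other block, $a_B^Tv_B$ and $(a'_B)^Tv_B$ have mean zero, variance
$\|v_B\|^2$, and third absolute moment at most $C\|v_B\|^3$. Taylor's formula therefore
gives
\begin{equation}\label{cf}
\big|Ee^{\mathrm{i}v^Ta}-Ee^{\mathrm{i}v^Ta'}\big|\le C\sum_{B\subset J^c}\|v_B\|^3
\le C\|v\|^2\max_{B\subset J^c}\|v_B\|.
\end{equation}
Draw $\theta^1,\dots,\theta^k\sim\pi$ and $\zeta\sim N(0,I_k)$ independently, and set
$v=\sqrt\alpha\sum_l\zeta_l\theta^l$. Then $Z(x)^k=E_ve^{\mathrm{i}v^Tx}$ for every $x$.
Moreover $\|v\|\le\sqrt\alpha\|\zeta\|_1$, and $\|v_B\|\le\tau\sqrt\alpha\|\zeta\|_1$ for
$B\subset J^c$. Averaging \eqref{cf} over $v$ yields
\begin{equation}\label{mom}
|EZ(a)^k-EZ(a')^k|\le C\alpha^{3/2}k^3\tau\qquad(k\ge1).
\end{equation}

By the Weierstrass theorem there is a polynomial $Q$, depending only on $\alpha$, that is
within $1$ of $\log\max(z,e^{-\alpha^2})$ on $[0,1]$. Thus
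\[
|\log z-Q(z)|\le1+\alpha^{-2}\log^2z\qquad(0<z\le1).
\]
By Jensen's inequality, $0\le-\log Z(x)\le\frac\alpha2\sum_\theta\pi(\theta)(x^T\theta)^2$.
For $x=a$ and $x=a'$ it follows that $E\log^2Z(x)\le C\alpha^2$, and hence that
$E|\log Z(x)-Q(Z(x))|\le C$. Finally, \eqref{mom} gives
$|EQ(Z(a))-EQ(Z(a'))|\le C_\alpha\tau$.
\end{proof}

\subsection{Growth of the Gaussian risk}

\begin{proof}[Proof of Lemma \ref{lem_growth}]
In the reference model put $D=\cG/\sqrt n$, $y=Y/\sqrt n$ and
$\hat\beta=\beta_0+\hat\varphi_0$. By \eqref{sv}, $\|D\|\le C$ and $\|y\|\le C$ with high
probability. Comparing $\hat\beta$ with $\beta=0$ gives
\begin{equation}\label{basic}
\tfrac12\|y-D\hat\beta\|^2+\lambda f(\hat\beta)\le\tfrac12\|y\|^2.
\end{equation}

\step{Ridge regression}
Inequality \eqref{basic} bounds $\|\hat\beta\|$, and $R_0$ is $\lambda$-strongly convex.

\step{Lasso}
Let $k=\lceil c_0n\rceil$ for a small constant $c_0$. Apply \eqref{sv} with $t=\sqrt n/4$
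to the restriction of $G$ to each of the $\binom pk$ subspaces $\Lambda^{1/2}\R^I$ with
$|I|=k$. For small $c_0$, a union bound shows that with high probability
$\|Dv\|\ge\frac12\|\Lambda^{1/2}v\|\ge c\|v\|$ for all $k$-sparse $v$. If $v'$ keeps the
$k$ largest coordinates in absolute value of an arbitrary $v$, then
$\|v-v'\|\le\|v\|_1/\sqrt k$ and $c\|v'\|\le\|Dv\|+C\|v-v'\|$. Hence
\begin{equation}\label{re}
\|v\|\le C_1\big(\|Dv\|+\|v\|_1/\sqrt n\big)\qquad\text{for all }v\in\R^p.
\end{equation}
Together with \eqref{basic}, this bounds $\|\hat\beta\|$.

The optimality condition is $D^T(y-D\hat\beta)=\lambda s/\sqrt n$, where
$\|s\|_\infty\le1$ and $s_j\hat\beta_j=|\hat\beta_j|$. By \eqref{basic},
$\|s\|\le C_2\sqrt n/\lambda$. Neither $C_1$ nor $C_2$ depends on $\lambda$, and we set
$\lambda_0=4C_1C_2$. The set $I=\{j:|s_j|>1/2\}$ then satisfies
$\sqrt{|I|/n}\le1/(2C_1)$, and $\hat\beta$ vanishes outside $I$. The excess risk
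$\mathcal E=R_0(\hat\varphi_0+v)-R_0(\hat\varphi_0)$ is
\[
\mathcal E=\frac12\|Dv\|^2+\frac\lambda{\sqrt n}\sum_j
\big(|\hat\beta_j+v_j|-s_j(\hat\beta_j+v_j)\big)
\ge\frac12\|Dv\|^2+\frac\lambda{2\sqrt n}\|v_{I^c}\|_1.
\]
Since $\|v_I\|_1/\sqrt n\le\|v\|/(2C_1)$, inequality \eqref{re} gives
$\|v\|\le2C_1(\sqrt{2\mathcal E}+2\mathcal E/\lambda_0)$. Thus
$\mathcal E\ge c\min(\|v\|^2,1)$.
\end{proof}

\section{Identification of the limit}\label{app_fp}

We use the CGMT in the following form \cite{TOH15}. Let $\Gamma$, $z$ and $z'$ have i.i.d.\
standard normal entries, let $\mathcal W$ and $\mathcal U$ be compact, and let $\psi$ be
continuous. Set
\[
V=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{u^T\Gamma w+\psi(w,u)\},\qquad
V'=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{\|w\|z^Tu+\|u\|w^Tz'+\psi(w,u)\}.
\]
Then $P(V<t)\le2P(V'\le t)$ for all $t$. If the sets are convex and $\psi$ is
convex--concave, then also $P(V>t)\le2P(V'\ge t)$.

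\begin{proof}[Proof of Theorem \ref{thm_fp}]
Here we write $\theta=\Lambda^{1/2}\varphi$, $\theta_*=\Lambda^{1/2}\varphi_*$ and
$h(\theta)=\lambda f(\beta_0+\Lambda^{-1/2}\theta)$. Constants may depend on $\lambda$.

\step{Step 1: The fixed point}
Let $\cH$ be the Hilbert space of square integrable $\R^p$-valued functions $\Theta$ of
$g$. Define the continuous convex functionals
\[
\mathcal Q(\Theta)=(\sigma^2+\|\Theta\|_{\cH}^2)^{1/2}-Eg^T\Theta,\qquad
\mathcal L(\Theta)=\tfrac12\mathcal Q(\Theta)_+^2+Eh(\Theta).
\]
For every $\eta>0$ there is a constant $C_\eta$ such that
\begin{equation}\label{width}
Eg^T\Theta\le C_\eta Eh(\Theta)+\eta(1+\|\Theta\|_{\cH}).
\end{equation}
Indeed, $Eg^T\Theta=Ex^T\beta$ with $x=\Lambda^{1/2}g$ and
$\beta=\beta_0+\Lambda^{-1/2}\Theta$. For ridge, use
$x^T\beta\le Mf(\beta)+\|x\|^2/(2M)$ with $M$ large. For the Lasso, use
$x^T\beta\le Mf(\beta)+\|\tilde x\|\|\beta\|$, where $\tilde x$ keeps the coordinates with
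$|x_j|>M/\sqrt n$ and satisfies $E\|\tilde x\|^2\le C/M^2$.

On the set $\{\mathcal L\le\mathcal L(0)\}$, inequality \eqref{width} gives
$\|\Theta\|_{\cH}\le\mathcal Q(\Theta)+Eg^T\Theta\le C+\frac12\|\Theta\|_{\cH}$. So
$\mathcal L$ has a minimizer $\Theta$, and $\|\Theta\|_{\cH}\le C$. Put
$b=\mathcal Q(\Theta)_+\le C$ and
$\gamma=(\sigma^2+\|\Theta\|_{\cH}^2)^{1/2}\in[\sigma,C]$. Minimality is equivalent to
\begin{equation}\label{foc}
b(g-\Theta/\gamma)\ \text{ is a subgradient of }Eh\text{ at }\Theta.
\end{equation}
Testing \eqref{foc} at the constant $-\Lambda^{1/2}\beta_0$, where $h$ vanishes, gives
$Eh(\Theta)\le Cb$. By \eqref{width},
$\sigma\le\gamma\le b+Eg^T\Theta\le(1+CC_\eta)b+C\eta$. Taking $\eta$ small shows that
$b\ge c$.

For $b>0$, condition \eqref{foc} says exactly that $\Theta=\theta_*$. The positive
solutions of \eqref{fp} therefore correspond to the minimizers of $\mathcal L$. The
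minimizer is unique: we have $\mathcal L\ge b\mathcal Q-b^2/2+Eh$ with equality at
$\Theta$, and the right side is strictly convex and is minimized at $\Theta$ by
\eqref{foc}.

\step{Step 2: The auxiliary problem}
Let
\[
q(\theta)=(\sigma^2+\|\theta\|^2)^{1/2}-g^T\theta,\qquad
L(\theta)=\tfrac12q(\theta)_+^2+h(\theta),\qquad \ell=\tfrac12b^2+Eh(\theta_*).
\]
Proximal maps are $1$-Lipschitz, so $\theta_*$ is a $\gamma$-Lipschitz function of $g$. By
the Gaussian Poincar\'e inequality, the variables $\|\theta_*\|$, $\|g\|$,
$\|\theta_*-g\|$, $\varrho(\varphi_*)$ and $h(\theta_*)$ (its square root, for ridge) have
variance $O(1/n)$. By \eqref{fp}, it follows that
$\sigma^2+\|\theta_*\|^2=\gamma^2+o_P(1)$, $q(\theta_*)=b+o_P(1)$ and
$L(\theta_*)=\ell+o_P(1)$.

The minorant $bq-b^2/2+h$ of $L$ also equals $\ell+o_P(1)$ at $\theta_*$. At that point it
has the subgradient $b\theta_*[(\sigma^2+\|\theta_*\|^2)^{-1/2}-\gamma^{-1}]$, whose norm
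is $o_P(1)$. It is strongly convex on each fixed ball, because $\sigma>0$ and $b\ge c$.
Hence, uniformly on such a ball,
\[
L(\theta)\ge\ell+c\|\theta-\theta_*\|^2-o_P(1).
\]
Choose $r$ so that $\|\varphi_*\|\le r-1$ with high probability, and for $0<\epsilon\le1$
let
\[
S=\{\varphi\in\BB_r:\ |\varrho(\varphi)-E\varrho(\varphi_*)|\ge\epsilon\
\text{ or }\ \|\varphi\|=r\}.
\]
With high probability $\varphi_*$ is at distance at least $\epsilon/2$ from $S$. So for
some $\eta=\eta(\epsilon)>0$, with high probability,
$\min_{\Lambda^{1/2}\BB_r}L\le\ell+\eta$ and $\min_{\Lambda^{1/2}S}L\ge\ell+6\eta$.

\step{Step 3: Transfer}
With $w=(\theta,-\sigma)$ we can write
$R_0(\varphi)=\max_u\{u^T\Gamma w-n\|u\|^2/2+h(\theta)\}$. For $\varphi\in\BB_r$ and a
large constant $C$, the restriction $\|u\|\le C/\sqrt n$ is inactive with high
probability, both here and in the auxiliary problem. After maximizing over $u$, the
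auxiliary objective is
\[
\frac1{2n}\big(\|w\|\|z\|+w^Tz'\big)_+^2+h(\theta)=L(\theta)+o_P(1)
\]
uniformly for $\varphi\in\BB_r$, where $g=-(z'_1,\dots,z'_p)/\sqrt n$. The CGMT now gives
$\min_{\BB_r}R_0\le\ell+2\eta$ and $\min_SR_0\ge\ell+5\eta$ with high probability. Theorem
\ref{thm_optimum}, applied to the reference model, turns this into the gap \eqref{gap}.

The argument following \eqref{gap} shows that $\hat\varphi_{\cX}\in\BB_r\setminus S$ with
high probability, uniformly in $\varrho$. This gives the conclusions of Theorem
\ref{thm_optimizer} and Corollary \ref{cor}. The risk formula follows by taking
$\varrho=\|\cdot\|$, since $E\|\varphi_*\|^2\le C$ and
$\operatorname{Var}\|\varphi_*\|=O(1/n)$.
\end{proof}

\end{document}
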